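\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\dminus}{\mathord{\ooalign{$\Diamond$\cr\hidewidth$-$\hidewidth\cr}}}
\newcommand{\dplus}{\mathord{\ooalign{$\Diamond$\cr\hidewidth$+$\hidewidth\cr}}}
\newcommand{\Since}{\mathbin{\mathcal{S}}}
\newcommand{\Until}{\mathbin{\mathcal{U}}}
\newcommand{\FP}{DatalogMTL\textsuperscript{FP}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Eventual Periodicity in Forward Propagating DatalogMTL\\ -- A Short Proof from Minimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Eventual Periodicity in Forward Propagating DatalogMTL}
\institute{}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Bellomarini, Nissl and Sallinger that the minimum model of a forward propagating DatalogMTL program and a finite database is eventually periodic. Interval endpoints may be rational or infinite. The proof writes down two interpretations, checks that they are models, and applies the pigeonhole principle. We then extend it, by one additional case, to all programs in temporal normal form (without $\bot$). Finally, we show that the period cannot in general be taken to be the least common multiple of the cycle weights of the program, as was asserted alongside the original theorem.
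\end{abstract}

\section{Introduction}
Rules that refer to time can draw infinitely many conclusions from finitely many facts. This happens in DatalogMTL~\cite{brandt}, where rule bodies may contain metric operators over the rational timeline. For instance, $\dminus_{[1,2]}\,\mathit{Duty}$ says that $\mathit{Duty}$ held at some moment between one and two days ago, and $\boxminus_{[1,2]}\,\mathit{Duty}$ says that it held at all such moments.

The main theorem of Bellomarini, Nissl and Sallinger~\cite[Theorem~4]{bns} concerns the forward propagating fragment \FP~\cite{stream}, which has just these two operators. It states that the conclusions of every such program are eventually periodic.

\smallskip\noindent
\textbf{Challenge}.
The period is hard to see in the rules or in the way they fire.

\begin{example}\label{ex:duty}
Write $\dminus_i$ for $\dminus_{[i,i]}$, measure time in days, and take the three rules
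\[
\dminus_i\,\mathit{Duty}\land\dminus_j\,\mathit{Duty}\to\mathit{Duty}
\qquad\text{for }(i,j)=(2,3),\ (4,6),\ (1,5).
\]
A duty on one Monday and the following Tuesday leads to a duty on exactly the Mondays, Tuesdays and Thursdays from then on. The period is seven days, although seven is coprime to every delay in the program.
\end{example}

\noindent
The argument in~\cite{bns} uses inductions over the components and cycles of the dependency graph, with many case distinctions. The simplest published treatment that we know is that of Wa{\l}\k{e}ga et al.~\cite{saturation}, which assumes bounded intervals. It discretises time, shows that some finite stage of rule application is \emph{saturated}, and proves that the periodic unfolding of this stage is the minimum model.

\smallskip\noindent
\textbf{Solution}.
We never construct the minimum model $M$. We only use that it is a model and lies below every other model. After scaling all endpoints to integers, there are three steps:
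\begin{enumerate}
\item[(i)] Deforming time in the same way inside each unit interval turns $M$ into a model. Hence $M$ is constant between consecutive integers.
\item[(ii)] If two late windows of $M$ agree, then intersecting the future of one with the future of the other gives a model. Hence the two futures agree.
\item[(iii)] By (i), there are only finitely many different windows at integer positions, so two of them agree.
\end{enumerate}

\noindent
This yields the following contributions:
\begin{itemize}
\item We give a \textbf{self-contained proof of eventual periodicity for \FP}, with unbounded intervals allowed in rules and data. It needs no dependency graph, no induction over rule applications, no unfolding, and no translation to automata or to another logic.
\item We show that one more case covers \textbf{all programs in temporal normal form} (without $\bot$), in both directions of time. The brevity of the proof is therefore not due to the choice of fragment.
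\item We give a \textbf{counterexample to the formula for the period} in~\cite[Lemma~2]{bns}, the lemma from which the theorem was originally derived.
\end{itemize}

\smallskip\noindent
\textbf{Organization}.
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:periodic} presents the two lemmas and the theorem, and Section~\ref{sec:scope} the extension and the counterexample. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}
In this section, we recall the setting of~\cite{bns} and adopt three conventions.

\smallskip\noindent
\textbf{Syntax of DatalogMTL.}
Time points are rational numbers. An \emph{interval} is non-empty, has endpoints in $\Q\cup\{-\infty,\infty\}$, and is open or closed at each finite endpoint. A \emph{program} $\Pi$ in \emph{temporal normal form} is a finite set of rules $B\to\alpha$, where the \emph{body} $B$ has one of the forms
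\begin{gather}
\beta_1\land\dots\land\beta_k\quad(k\ge0),\label{eq:horn}\\
\boxminus_\varrho\beta,\qquad\dminus_\varrho\beta,\label{eq:past}\\
\boxplus_\varrho\beta,\qquad\dplus_\varrho\beta,\qquad
\beta\Since_\varrho\gamma,\qquad\beta\Until_\varrho\gamma.\label{eq:other}
\end{gather}
Here $\alpha,\beta,\beta_i,\gamma$ are function-free atoms $P(\boldsymbol\tau)$ and $\varrho\subseteq[0,\infty)$ is an interval. A \FP\ program uses only (\ref{eq:horn}) and (\ref{eq:past}). A \emph{database} $D$ is a finite set of \emph{facts} $\alpha@\varrho$, with $\alpha$ a ground atom and $\varrho$ any interval.

\smallskip\noindent
\textbf{Semantics of DatalogMTL.}
An \emph{interpretation} $N$ assigns a set $N(t)$ of ground atoms to each $t\in\Q$. A ground conjunction holds at $t$ if all its atoms are in $N(t)$, and
\begin{align*}
N,t&\models\boxminus_\varrho\beta
&&\text{iff $\beta\in N(s)$ for all $s$ with $t-s\in\varrho$,}\\
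N,t&\models\dminus_\varrho\beta
&&\text{iff $\beta\in N(s)$ for some $s$ with $t-s\in\varrho$,}\\
N,t&\models\beta\Since_\varrho\gamma
&&\text{iff $\gamma\in N(s)$ for some $s$ with $t-s\in\varrho$}\\
&&&\text{\quad such that $\beta\in N(r)$ for all $r\in(s,t)$.}
\end{align*}
In the last two clauses we call $s$ a \emph{witness}. The operators $\boxplus$, $\dplus$ and $\Until$ are the mirror images of these under $t\mapsto-t$.

We call $N$ a \emph{model} of $\Pi$ and $D$ if $\alpha\in N(t)$ whenever $N,t\models B$ for a ground instance $B\to\alpha$ of a rule, and whenever $t\in\varrho$ for a fact $\alpha@\varrho$ of $D$. Bodies are \emph{monotone}: adding atoms to an interpretation never makes them false. Hence the pointwise intersection of all models is a model, the \emph{minimum model} $M=\Pi(D)$. By \emph{minimality} we mean that $M(t)\subseteq N(t)$ for every model $N$ and every $t$. We also write $\alpha@t\in\Pi(D)$ for $\alpha\in M(t)$.

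\smallskip\noindent
\textbf{Conventions.}
First, we ground $\Pi$ over the constants of $\Pi$ and $D$ as usual. This leaves finitely many rules and a finite number $m$ of atoms.\footnote{Nothing changes if variables range over infinitely many constants, even for unsafe rules. Permuting the constants outside $\Pi$ and $D$ maps models to models and so preserves $M$. The ground atoms and bodies therefore fall into finitely many classes whose members hold at the same time points in $M$, and one counts classes instead.}

Second, we assume that all finite endpoints in $\Pi$ and $D$ are integers. Multiplying them by a common denominator $d$ stretches every model by the factor $d$. An integer period $n$ of the stretched minimum model gives the period $n/d$, and thus also $n$, of the original one. We fix an integer $c\ge1$ that is at least every finite endpoint in $\Pi$.

Third, we regard a fact $\alpha@\varrho$ as a rule with head $\alpha$ whose body holds, in every interpretation, exactly at the points of $\varrho$. From now on, ``rule'' and ``body'' include these.

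\section{Periodic Models}\label{sec:periodic}
In this section, $\Pi$ is a \FP\ program, and the conventions above are in force. We reach the theorem through two lemmas, both proved in Appendix~\ref{app:main}. The first limits what $M$ can look like on a window of length $c$, and the second shows that a late window determines everything after it.

The first lemma holds because the rules can compare time points and their differences only with integers.

\begin{lemma}\label{lem:cells}
For every $k\in\Z$, $M$ is constant on the open interval $(k,k+1)$.
\end{lemma}

\noindent
For the second lemma, we divide the bodies into two kinds.

\begin{definition}
A body is \emph{local} if it has form (\ref{eq:horn}), or form (\ref{eq:past}) with $\varrho$ bounded. It is \emph{settling} if it comes from a fact, or has form (\ref{eq:past}) with $\varrho$ unbounded.
\end{definition}

\noindent
A local body $B$ evaluated at $t$ inspects no point before $t-c$, refers to time only relative to $t$, and is monotone. So, for every interpretation $N$ and every $n\in\Q$:
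\begin{equation}\tag{L}\label{eq:local}
\text{if $N,t\models B$ and $N(s)\subseteq M(s+n)$ for all $s\ge t-c$, then $M,t+n\models B$.}
\end{equation}

A settling body changes its truth value at most twice. For a fact this is clear. For unbounded $\varrho$, the condition $t-s\in\varrho$ persists as $t$ grows, so $\dminus_\varrho\beta$ stays true once it is true, and $\boxminus_\varrho\beta$ stays false once it is false. As there are finitely many bodies, we can fix an integer $K$ such that
\begin{equation}\tag{S}\label{eq:settle}
\text{every settling body has a constant truth value in $M$ on $[K,\infty)$.}
\end{equation}

\begin{lemma}\label{lem:window}
Let $a,b\ge K$. If $M(a+u)=M(b+u)$ for all $u\in[-c,0)$, then $M(a+u)=M(b+u)$ for all $u\ge0$.
\end{lemma}

\noindent
The pigeonhole principle now gives the main result.

\begin{theorem}\label{thm:main}
For every \FP\ program $\Pi$ and database $D$, there are $T\in\Q$ and an integer $n\ge1$ such that
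\[
P(\boldsymbol\tau)@(t+nx)\in\Pi(D)\quad\text{iff}\quad P(\boldsymbol\tau)@t\in\Pi(D)
\]
for all ground atoms $P(\boldsymbol\tau)$, all $t\ge T$ and all $x\in\mathbb N$.
\end{theorem}

\noindent
Note that the case $t=T$ gives Theorem~4 of~\cite{bns} as printed. Letting $t$ range over $[T,T+n)$ gives the full repetition pattern of~\cite[Definition~2]{bns}, with the same $T$ and $n$ for all predicates.

\section{Scope of the Theorem}\label{sec:scope}
In this section, we consider the remaining operators and the value of $n$. Neither part is needed for Theorem~\ref{thm:main}.

\subsection{Further Temporal Operators}
Property (\ref{eq:local}) restricts only how far a body looks into the past. It therefore also holds for every future operator, bounded or not, and for $\Since_\varrho$ with bounded $\varrho$. Only the unbounded $\Since_\varrho$ needs a further argument.

\begin{theorem}\label{thm:full}
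For every program $\Pi$ in temporal normal form and database $D$, there are $T^-,T^+\in\Q$ and an integer $n\ge1$ such that $M(t+n)=M(t)$ for all $t\ge T^+$ and $M(t-n)=M(t)$ for all $t\le T^-$.
\end{theorem}

\subsection{Pattern Length}
The \emph{dependency graph} of a ground program has an edge from each body atom of a rule to its head. In~\cite[Definition~3]{bns}, this edge is weighted by the left endpoint of $\varrho$ for $\dminus_\varrho$, by the right endpoint for $\boxminus_\varrho$, and by $0$ otherwise. Lemma~2 of that paper asserts that, for a strongly connected graph, the least common multiple of the weights of the simple cycles is a period. The remark after its Theorem~4 computes $n$ from these values. The normal form of Example~\ref{ex:duty} shows that this formula cannot be added to Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:lcm}
There are a ground \FP\ program $\Pi$, a database $D$ and an atom $P$ with the following properties. The dependency graph is strongly connected and its simple cycles have weights $1,\dots,6$, whose least common multiple is $60$. For no $T\in\Q$ is the truth of $P@(T+60x)\in\Pi(D)$ independent of $x\in\mathbb N$.
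\end{proposition}

\section{Related Work}\label{sec:related}
Deriving periodicity from a repeated finite state is a classical idea. Chomicki and Imieli\'nski~\cite{ci} used it for Datalog\textsubscript{1S}, Sistla and Clarke~\cite{sc} for linear temporal logic (LTL), and Artale et al.~\cite{artale} for minimum models of Horn LTL ontologies. The last of these is the closest discrete-time counterpart of Lemma~\ref{lem:window}. Recording the truth values of temporal subformulas in the state, as we do for Theorem~\ref{thm:full}, comes from this line of work. That unbounded boxes and diamonds settle is also familiar from LTL~\cite{clausal}.

For DatalogMTL, the statement of Lemma~\ref{lem:cells} is known. It is a form of the discretisation of Brandt et al.~\cite{brandt} and of the rulers of Wa{\l}\k{e}ga et al.~\cite{complexity}, which lead to decision procedures based on LTL and automata. The closest work to ours is the saturation method~\cite{saturation}, which is explained in~\cite{notes} and underlies recent systems~\cite{meteor,dred}. It also looks for equal windows, and its authors already describe ultimate periodicity as known. It is restricted to bounded programs and databases, but for these it gives an algorithm and a bound on the number of rounds of rule application, which we do not.

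We therefore claim novelty neither for the periodicity statements nor for the outline of discretising and then finding a repeated window. Our contribution is to reduce each of the two steps to checking one explicit model, in a way that also handles unbounded intervals. The deformations in the first step are the time isomorphisms, or timed automorphisms, used for timed automata~\cite{clp,fhl}. The use of minimality is an instance of Park's fixpoint principle~\cite{park}. Example~\ref{ex:duty} is built from the classical difference set $\{0,1,3\}$ modulo $7$, and long periods are a known feature of monotone Boolean networks~\cite{just}.

\section{Conclusion}\label{sec:conclusion}
In this work, we derived the eventual periodicity of \FP\ models from two applications of minimality and one of the pigeonhole principle, and we extended the argument to all programs in temporal normal form. Since cycle weights do not give a period in general, a natural next question is for which classes of programs they do.

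\begin{thebibliography}{99}

\bibitem{artale}
Artale, A., Kontchakov, R., Kovtunova, A., Ryzhikov, V., Wolter, F., Zakharyaschev, M.: First-order rewritability of ontology-mediated queries in linear temporal logic. Artif. Intell. \textbf{299} (2021). arXiv:2004.07221

\bibitem{clausal}
Artale, A., Kontchakov, R., Ryzhikov, V., Zakharyaschev, M.: The complexity of clausal fragments of LTL. In: LPAR (2013). arXiv:1306.5088

\bibitem{bns}
Bellomarini, L., Nissl, M., Sallinger, E.: Query evaluation in DatalogMTL -- taming infinite query results. arXiv:2109.10691 (2021)

\bibitem{brandt}
Brandt, S., Kalayc{\i}, E.G., Ryzhikov, V., Xiao, G., Zakharyaschev, M.: Querying log data with metric temporal logic. J. Artif. Intell. Res. \textbf{62}, 829--877 (2018)

\bibitem{ci}
Chomicki, J., Imieli\'nski, T.: Temporal deductive databases and infinite objects. In: PODS, pp. 61--73 (1988)

\bibitem{clp}
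Clemente, L., Lasota, S., Pi\'orkowski, R.: Determinisability of one-clock timed automata. arXiv:2007.09340 (2020)

\bibitem{fhl}
Figueira, D., Hofman, P., Lasota, S.: Relating timed and register automata. arXiv:1011.6432 (2010)

\bibitem{just}
Just, W., Malicki, M.: Cooperative Boolean systems with generically long attractors~I. arXiv:1302.3008 (2013)

\bibitem{meteor}
Liu, Z., Chen, D., Li, Y., Tian, J., Cai, H., Hu, P.: MeTeoR++: Parallel materialisation of DatalogMTL programs. arXiv:2612.18357 (2026)

\bibitem{park}
Park, D.: Fixpoint induction and proofs of program properties. Machine Intelligence \textbf{5}, 59--78 (1969)

\bibitem{sc}
Sistla, A.P., Clarke, E.M.: The complexity of propositional linear temporal logics. J. ACM \textbf{32}(3), 733--749 (1985)

\bibitem{notes}
Wa{\l}\k{e}ga, P.A.: Reasoning about time in DatalogMTL: Course notes. In: Reasoning Web 2024/2025. OASIcs, vol. 138, article 9 (2025)

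\bibitem{complexity}
Wa{\l}\k{e}ga, P.A., Cuenca Grau, B., Kaminski, M., Kostylev, E.V.: DatalogMTL: Computational complexity and expressive power. In: IJCAI (2019)

\bibitem{stream}
Wa{\l}\k{e}ga, P.A., Kaminski, M., Cuenca Grau, B.: Reasoning over streaming data in metric temporal Datalog. In: AAAI (2019)

\bibitem{saturation}
Wa{\l}\k{e}ga, P.A., Zawidzki, M., Wang, D., Cuenca Grau, B.: Materialisation-based reasoning in DatalogMTL with bounded intervals. In: AAAI (2023). doi:10.1609/aaai.v37i5.25807

\bibitem{dred}
Zhao, K., Chen, D., Wang, S., Hu, P.: Incremental maintenance of DatalogMTL materialisations. arXiv:2511.12169 (2025)

\end{thebibliography}

\appendix
\section{Proofs}
We recall each statement before proving it. The conventions of Section~\ref{sec:prelim} apply throughout, and no result from the literature is used.

\subsection{Proofs for Section~\ref{sec:periodic}}\label{app:main}

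\noindent
\textbf{Lemma~\ref{lem:cells}.}
For every $k\in\Z$, $M$ is constant on the open interval $(k,k+1)$.

\begin{proof}
Take rationals $u,v\in(0,1)$. Let $f\colon\Q\to\Q$ fix every integer $k$, send every $k+u$ to $k+v$, and be linear in between. Then $f$ is an increasing bijection with $f(s+k)=f(s)+k$ for all $k\in\Z$. Hence $t$ is below, equal to, or above $s+k$ exactly when $f(t)$ is below, equal to, or above $f(s)+k$, respectively. For every interval $\varrho$ of $\Pi$ or $D$, this gives
\[
t-s\in\varrho\iff f(t)-f(s)\in\varrho,
\qquad\text{and, with $s=0$,}\qquad
t\in\varrho\iff f(t)\in\varrho.
\]
So a body holds at $t$ in $M\circ f$ iff it holds at $f(t)$ in $M$, and therefore $M\circ f$ is a model. By minimality, $M(k+u)\subseteq M(f(k+u))=M(k+v)$. Exchanging $u$ and $v$ gives equality.
\qed
\end{proof}

\medskip\noindent
\textbf{Lemma~\ref{lem:window}.}
Let $a,b\ge K$. If $M(a+u)=M(b+u)$ for all $u\in[-c,0)$, then $M(a+u)=M(b+u)$ for all $u\ge0$.

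\begin{proof}
Put $n=b-a$, which may have either sign, and define
\[
N(t)=\begin{cases}
M(t)&\text{if }t<a,\\
M(t)\cap M(t+n)&\text{if }t\ge a.
\end{cases}
\]
By the hypothesis for $s<a$, and by definition for $s\ge a$,
\begin{equation}\label{eq:shift}
N(s)\subseteq M(s+n)\qquad\text{for all }s\ge a-c.
\end{equation}

To see that $N$ is a model, let $B\to\alpha$ be a rule with $N,t\models B$. By monotonicity $M,t\models B$, so $\alpha\in M(t)$. This suffices if $t<a$. If $t\ge a$, then also $M,t+n\models B$: for local $B$ by (\ref{eq:local}) and (\ref{eq:shift}), and for settling $B$ by (\ref{eq:settle}), since $t\ge a\ge K$ and $t+n\ge b\ge K$. Thus $\alpha\in M(t)\cap M(t+n)=N(t)$.

By minimality, $M(a+u)\subseteq N(a+u)\subseteq M(b+u)$ for all $u\ge0$. Exchanging $a$ and $b$ gives equality.
\qed
\end{proof}

\medskip\noindent
\textbf{Theorem~\ref{thm:main}.}
For every \FP\ program $\Pi$ and database $D$, there are $T\in\Q$ and an integer $n\ge1$ such that $M(t+nx)=M(t)$ for all $t\ge T$ and $x\in\mathbb N$.

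\begin{proof}
For an integer $a$, the window $[a-c,a)$ consists of $c$ integers and $c$ open unit intervals. By Lemma~\ref{lem:cells}, $M$ takes a single one of $2^m$ values on each of these pieces. So there are at most $2^{2cm}$ possibilities for the map $u\mapsto M(a+u)$ on $[-c,0)$, and two integers $b>a\ge K$ give the same map. With $T=a$ and $n=b-a$, Lemma~\ref{lem:window} yields $M(t+n)=M(t)$ for all $t\ge T$. Apply this $x$ times.
\qed
\end{proof}

\subsection{Proofs for Section~\ref{sec:scope}}

\noindent
\textbf{Theorem~\ref{thm:full}.}
For every program $\Pi$ in temporal normal form and database $D$, there are $T^-,T^+\in\Q$ and an integer $n\ge1$ such that $M(t+n)=M(t)$ for all $t\ge T^+$ and $M(t-n)=M(t)$ for all $t\le T^-$.

\begin{proof}
The proof of Lemma~\ref{lem:cells} applies unchanged, since $f$ maps each interval $(s,t)$ onto $(f(s),f(t))$. Every body of form (\ref{eq:other}) satisfies (\ref{eq:local}) and can be treated as local, except for the bodies $B=\beta\Since_\varrho\gamma$ with $\varrho$ unbounded.

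We add to Lemma~\ref{lem:window} the hypothesis, symmetric in $a$ and $b$, that each such $B$ has the same truth value in $M$ at $a$ and at $b$. In its proof, it remains to show that $N,t\models B$ with $t\ge a$ implies $M,t+n\models B$. Let $s$ be a witness for $N,t\models B$.
\begin{itemize}
\item If $s\ge a-c$, then $s+n$ is a witness for $M,t+n\models B$ by (\ref{eq:shift}).
\item If $s<a-c$, then $a-s\in\varrho$, so $s$ is a witness for $M,a\models B$. Hence $M,b\models B$, with some witness $s'$. The atom $\beta$ holds in $M$ on $(s',b)$. It holds in $N$ on $[a,t)\subseteq(s,t)$, and so in $M$ on $[b,t+n)$ by (\ref{eq:shift}). As $\varrho$ is unbounded and $t+n\ge b$, the point $s'$ is a witness for $M,t+n\models B$.
\end{itemize}

The new hypothesis concerns finitely many truth values, so the pigeonhole argument of Theorem~\ref{thm:main} still finds suitable $a$ and $b$. This gives $T^+$ and a period towards the future. Applying the result to the mirror images of $\Pi$ and $D$ gives $T^-$ and a period towards the past. The product of the two periods serves for both directions.
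\qed
\end{proof}

\medskip\noindent
\textbf{Proposition~\ref{prop:lcm}.}
There are a ground \FP\ program $\Pi$, with a strongly connected dependency graph whose simple cycles have weights $1,\dots,6$, a database $D$ and an atom $P$ such that for no $T\in\Q$ is the truth of $P@(T+60x)\in\Pi(D)$ independent of $x\in\mathbb N$.

\begin{proof}
Let $D=\{P@[0,2)\}$ and let $\Pi$ consist of the rules
\begin{gather*}
\dminus_{[i,i]}P\to Q_i\qquad(i=1,\dots,6),\\
Q_2\land Q_3\to P,\qquad Q_4\land Q_6\to P,\qquad Q_1\land Q_5\to P.
\end{gather*}
The dependency graph is strongly connected, and its simple cycles are $P\to Q_i\to P$, of weight $i$.

Let $S=\{0,1,3\}$ and $X=\{t\ge0\mid\lfloor t\rfloor\bmod7\in S\}$. We claim that $P$ holds in $M$ exactly on $X$. Modulo $7$,
\begin{align*}
(S+2)\cap(S+3)&=\{2,3,5\}\cap\{3,4,6\}=\{3\},\\
(S+4)\cap(S+6)&=\{4,5,0\}\cap\{6,0,2\}=\{0\},\\
(S+1)\cap(S+5)&=\{1,2,4\}\cap\{5,6,1\}=\{1\}.
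\end{align*}
All three sets lie in $S$. So making $P$ true exactly on $X$, and each $Q_i$ exactly on $X+i$, gives a model. Conversely, if $P$ holds in $M$ at $t$ and $t+1$, then the three conjunctive rules give $P$ at $t+3$, $t+7$ and $t+8$ in turn. Starting from each $t\in[0,1)$ and repeating with $t+7$ in place of $t$ reaches all of $X$. This proves the claim.

Since $60$ is coprime to $7$, for every $T$ the integers $\lfloor T+60x\rfloor$ meet each residue modulo $7$ infinitely often. So $P$ holds at some of the points $T+60x$ and fails at others.
\qed
\end{proof}

\end{document}
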